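# Sharp stability of monotone image space transformations in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neussel and Stein showed that a $\mathcal C^1$-diffeomorphism between open boxes which preserves Pareto dominance in both directions acts component-wise. We prove a quantitative version for arbitrary measurable maps from subsets of $\mathbb R^m$ to $\mathbb R^m$, $m\geqq2$. Suppose that such a map changes the efficient set of at most a fraction $\varepsilon$ of all two-point problems, drawn uniformly from its domain. On a bounded open box, it then agrees with a component-wise monotone transformation on all coordinate comparisons, apart from a fraction $O(\varepsilon^{2/3}(\log(1/\varepsilon))^{(m-2)/3})$ of the pairs of points. Both exponents are optimal, even for diffeomorphisms. On a bounded open convex set the bound is $O(\varepsilon^{2/(m+2)})$, and this order is attained on a polytope. For $m\geqq3$, convexity cannot be replaced by connectedness.

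**Key words:** Multicriteria optimization, monotone transformation, Pareto order, stability, Kendall distance

## 1 Introduction

We consider the multiobjective problem

$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X$$

with $m\geqq 2$ objectives, together with the problem $MOP_\Phi$ in which $f$ is replaced by $\Phi\circ f$. Here $\Phi:\mathcal Y\to\mathbb R^m$ is defined on an open set containing $f(X)$.

Neussel and Stein [9] call a bijection $\Phi:\mathcal Y\to\mathcal Z$ a monotone transformation if it preserves dominance in both directions. These are the bijections which never change the efficient set, and problems with two feasible points suffice to recognize them [9, Prop. 3.2]. Their main result [9, Th. 3.8] states that a monotone $\mathcal C^1$-diffeomorphism between open boxes can only permute the objectives and apply a strictly increasing function to each of them.

For bijections, differentiability is known to be inessential. Artstein-Avidan and Slomka [1] obtain the diagonal form of order isomorphisms for simplicial cones, and García-Parrado and Minguzzi [5] treat products of totally ordered sets. Infinite-dimensional extensions are given in [6]. For the Loewner order, Šemrl [11] describes the order embeddings of connected open sets without assuming continuity or surjectivity. All these results require the order to be preserved for every pair of points. The uniqueness results of Winkler [12] for random two-dimensional orders and of Madsen [8] for causal sets concern finite samples on which the order is again preserved exactly.

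A transformation that is fitted to data or evaluated inexactly will usually make some errors. We ask how far it can then be from a component-wise one. Let $\operatorname{err}(\Phi)$ be the probability that $\Phi$ changes the efficient set of a uniformly random two-point problem. Let $\operatorname{dev}(\Phi)$ be the probability that, after the best permutation of the components, some component of $\Phi$ orders the two points differently from the corresponding coordinate. For measurable $\Phi$ and $0<\varepsilon\leqq1/2$ we prove the following.

* On a bounded open box, the supremum of $\operatorname{dev}(\Phi)$ under the constraint $\operatorname{err}(\Phi)\leqq\varepsilon$ equals $\varepsilon^{2/3}(\log(1/\varepsilon))^{(m-2)/3}$ up to factors depending only on $m$ (Theorem 3.5).
* On a bounded open convex set, this supremum is at most $C\varepsilon^{2/(m+2)}$, where $C$ depends on the set. In every dimension $m\geqq2$ there is a polytope on which this order is attained (Theorem 4.4).

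No continuity, injectivity or condition on the image is assumed. We know of no earlier bounds of this kind. The limit $\varepsilon\to0$ contains [9, Th. 3.8].

The local argument rests on the standard example of an $m$-dimensional order due to Dushnik and Miller [3]. Certifying a comparison by random auxiliary points is an idea from self-testing [2]. Passing from local to global estimates along overlapping boxes is familiar from geometric rigidity [4].

Section 2 fixes the notation. Boxes are treated in Section 3 and convex sets in Section 4. Section 5 returns to exact transformations and corrects a remark in [9], and Section 6 lists open questions.

## 2 Preliminaries

We use the vector relations of [9]. Thus $a\leqq b$ and $a<b$ are meant component-wise, and $a\le b$ ($a$ dominates $b$) means $a\leqq b$ and $a\ne b$. We write $[m]=\{1,\dots,m\}$, $e_i$ for the unit vectors, $e$ for the all-ones vector and $|A|$ for Lebesgue measure. Boxes are nonempty, open and bounded unless stated otherwise. The *core* $B^*$ of a box $B$ is the concentric box with half the side lengths.

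**Definition 2.1.** *Let $\mathcal Y\subseteq\mathbb R^m$ be nonempty and open, and let $\Phi:\mathcal Y\to\mathbb R^m$ be Lebesgue measurable.*

*(a) A pair $(a,b)\in\mathcal Y^2$ is an error if one of the equivalences*
$$a\le b\Leftrightarrow\Phi(a)\le\Phi(b),\qquad b\le a\Leftrightarrow\Phi(b)\le\Phi(a)$$
*fails. The set of errors is denoted by $E$.*

*(b) For a permutation $\pi$ of $[m]$, the pair is a $\pi$-inversion if*
$$(a_i-b_i)\big(\Phi_{\pi(i)}(a)-\Phi_{\pi(i)}(b)\big)\leqq0$$
*for some $i\in[m]$. The set of $\pi$-inversions is denoted by $I_\pi$.*

*(c) For bounded $\mathcal Y$ we put*
$$\operatorname{err}(\Phi)=\frac{|E|}{|\mathcal Y|^2},\qquad \operatorname{dev}(\Phi)=\min_\pi\frac{|I_\pi|}{|\mathcal Y|^2},\qquad D_{\mathcal Y}(\varepsilon)=\sup\{\operatorname{dev}(\Phi)\mid\operatorname{err}(\Phi)\leqq\varepsilon\}.$$

A pair is an error exactly if $MOP$ and $MOP_\Phi$ have different efficient sets for $X=\{a,b\}$ and $f=\mathrm{id}$. The number $\operatorname{dev}(\Phi)$ is a Kendall distance from $\Phi$ to the component-wise monotone transformations, that is, to the maps with $\Phi_{\pi(i)}(y)=\varphi_i(y_i)$ and strictly increasing $\varphi_i$. Since $E\subseteq I_\pi$, we always have $\operatorname{err}(\Phi)\leqq\operatorname{dev}(\Phi)$. Changing $\Phi$ on a null set affects neither number, so we may take it to be Borel.

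Errors and inversions are invariant under strictly increasing changes of the single coordinates. They are also invariant under the *reflection* which replaces $\mathcal Y$ by $e-\mathcal Y$ and $\Phi$ by $-\Phi(e-\cdot)$. Once a permutation has been fixed, we renumber the components of $\Phi$ so that it is the identity. We then write $I=I_{\mathrm{id}}$ and
$$J_i=\{(a,b)\in\mathcal Y^2\mid a_i<b_i,\ \Phi_i(a)\geqq\Phi_i(b)\},$$
so that $|I|\leqq2\sum_i|J_i|$.

The symbols $\lesssim$ and $\asymp$ hide positive constants which depend only on $m$ in Section 3, and on $m$ and $\mathcal Y$ in Section 4.

We repeatedly use the change of variables formula as follows. Suppose that $2m$ variables are mapped injectively to a pair of points, with a Jacobian determinant of modulus at least $\delta$. Then the pair lies in a given set $F$ for a set of variables of measure at most $|F|/\delta$. Any further variables are held fixed and integrated out afterwards.

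**Lemma 2.2.** *Let $a,c,c'\in\mathcal Y$ satisfy $c'<a$, $c_i>a_i$ and $c_j<c'_j$ for all $j\ne i$. If $(a,c),(a,c')\notin E$ and $(c,c')\notin I$, then $\Phi_i(a)<\Phi_i(c)$.*

*Proof.* For $j\neq i$ we have $\Phi_j(c)<\Phi_j(c')\leqq\Phi_j(a)$. If also $\Phi_i(c)\leqq\Phi_i(a)$, then $\Phi(c)$ dominates $\Phi(a)$, although $c$ does not dominate $a$. □

## 3 Almost monotone transformations on boxes

Away from the boundary, inversions are controlled linearly by errors.

**Lemma 3.1.** *For every box $B\subseteq\mathcal Y$ there is a permutation $\pi$ with $|I_\pi\cap(B^*)^2|\lesssim|E\cap B^2|$.*

*Proof.* By scaling we may assume $B=(-2,2)^m$. Put $\eta=|E\cap B^2|$. The claim is trivial unless $m^2\eta\leqq1/2$. Let
$$A_j=\{y\mid -1<y_j<1,\ -2<y_k<-1\ \text{ for all }k\ne j\}.$$
For $j\ne k$, every point of $A_j$ strictly dominates every point of $-A_k$. A *frame* is a family of points $a^j\in A_j$, $b^j\in-A_j$ with $a^j_j>b^j_j$, $j\in[m]$, such that none of the pairs $(a^j,b^k)$, $j,k\in[m]$, is an error.

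For a frame, consider the sets $L_j=\{l\mid\Phi_l(a^j)>\Phi_l(b^j)\}$. If $L_j$ were empty, then $\Phi(a^j)=\Phi(b^j)$, because $a^j$ does not dominate $b^j$. For $k\ne j$ this would give $\Phi(a^k)\le\Phi(b^j)=\Phi(a^j)\le\Phi(b^k)$, so $(a^k,b^k)$ would be an error. An index $l\in L_j\cap L_k$ with $j\neq k$ would give
$$\Phi_l(a^j)>\Phi_l(b^j)\geqq\Phi_l(a^k)>\Phi_l(b^k)\geqq\Phi_l(a^j).$$
Hence the $L_j$ are nonempty and disjoint, and $L_j=\{\pi(j)\}$ for a permutation $\pi$. Two frames which differ only in their $i$-th pair yield the same permutation, since they share $m-1$ of its values.

Choose $a^j\in A_j\cap\{y_j>0\}$ and $b^j\in(-A_j)\cap\{y_j<0\}$ independently and uniformly. These sets have volume one, so we obtain a frame with probability at least $1/2$. The set $Z$ of points in $B$ which form an error with one of the chosen points has expected measure at most $2m\eta$. We can therefore fix a frame with $|Z|\leqq4m\eta$. Let $\pi$ be its permutation.

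Now let $y,y'\in B^*$ with $y_i<y_i'$. Take $a\in A_i$ and $b\in-A_i$ with
$$b_i=\frac{2y_i+y'_i}3,\qquad a_i=\frac{y_i+2y'_i}3,$$
and with the remaining coordinates chosen uniformly and independently. Suppose that $a,b\notin Z$ and that $(y,b)$, $(a,b)$, $(a,y')$ are not errors. Substituting $(a,b)$ for $(a^i,b^i)$ then gives a frame. Since $y<b$ and $a<y'$, we obtain
$$\Phi_{\pi(i)}(y)\leqq\Phi_{\pi(i)}(b)<\Phi_{\pi(i)}(a)\leqq\Phi_{\pi(i)}(y').$$
As $(y,y')$ varies, the points $a,b$ and the three pairs have bounded densities. The supposition therefore fails on a set of measure $\lesssim\eta$. Summing over $i$ proves the claim. □

We denote by $\pi_B$ the lexicographically first minimizer of $|I_\pi\cap(B^*)^2|$. It depends measurably on $B$ and satisfies the estimate of Lemma 3.1.

**Lemma 3.2.** *Let the cores of the boxes $B,B'\subseteq\mathcal Y$ contain a common box $Q$. If $\pi_B\ne\pi_{B'}$, then $|Q|^2\lesssim|E\cap B^2|+|E\cap (B')^2|$.*

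*Proof.* There are $i\neq j$ with $\pi_B(i)=\pi_{B'}(j)$. Half of the pairs in $Q^2$ are ordered oppositely by the coordinates $i$ and $j$. Each of them is an inversion for $\pi_B$ or for $\pi_{B'}$, so Lemma 3.1 applies. □

We call $y,y'\in(0,1)^m$ *near* if, for each $j$, the numbers $y_j/(1-y_j)$ and $y'_j/(1-y'_j)$ differ by a factor of at most $40$.

**Lemma 3.3.** *For $\mathcal Y=(0,1)^m$ there is a permutation $\pi$ such that the near $\pi$-inversions have measure $\lesssim|E|$.*

*Proof.* Use the coordinates $z_j=\log(y_j/(1-y_j))$ on $\mathbb R^m$. In them the original measure has a density $\asymp\exp(-\|z\|_1)$. For $k\in\mathbb Z^m$ let $B_k=k+(-10,10)^m$, and let $\eta_k$ be the Lebesgue measure, in the new coordinates, of the errors in $B_k^2$. The boxes have bounded overlap, so
$$\sum_k\exp(-2\|k\|_1)\,\eta_k\lesssim|E|.$$

Let $\pi=\pi_{B_0}$, and let $\Gamma_k$ be a shortest lattice path from $0$ to $k$. If $\pi_{B_k}\ne\pi$, the permutation changes between two neighbors on $\Gamma_k$, and Lemma 3.2 gives $\sum_{l\in\Gamma_k}\eta_l\gtrsim1$. If $\pi_{B_k}=\pi$, Lemma 3.1 applies. In both cases the $\pi$-inversions in $(B_k^*)^2$ have measure $\lesssim\sum_{l\in\Gamma_k}\eta_l$ in the new coordinates.

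Since $\log40<4$, every near pair lies in some $(B_k^*)^2$. Moreover, $l\in\Gamma_k$ implies $\|k\|_1=\|l\|_1+\|k-l\|_1$. The measure to be estimated is thus
$$\lesssim\sum_k\exp(-2\|k\|_1)\sum_{l\in\Gamma_k}\eta_l\lesssim\sum_l\exp(-2\|l\|_1)\,\eta_l\lesssim|E|.\qquad\square$$

The lower bounds come from points which are comparable with few others.

**Lemma 3.4.** *Let $\mathcal Y\subseteq(-1,1)^m$ be nonempty and open. Let $S\subseteq\mathcal Y$ be measurable, and suppose that each point of $S$ is comparable with a subset of $\mathcal Y$ of measure at most $t$. If $|S|$ is sufficiently small in terms of $\mathcal Y$, there is a measurable $\Phi$ with*
$$|E|\leqq2t|S|\qquad\text{and}\qquad\min_\pi|I_\pi|\geqq|S||\mathcal Y|/2.$$

*Proof.* Let $\Phi^\pm(y)=y\pm3(e_1-e_2)$ on $S$ and $\Phi^\pm(y)=y$ elsewhere. Only pairs with exactly one point in $S$ can be errors. Their images are incomparable, so they are errors only if they are comparable. This gives the first bound.

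Each pair with exactly one point in $S$ is an $\mathrm{id}$-inversion, in the first coordinate, for $\Phi^+$ or for $\Phi^-$. For one of the two maps we therefore have $|I_{\mathrm{id}}|\geqq|S||\mathcal Y\setminus S|$. If $\pi(i)\ne i$, then $I_\pi$ contains all pairs in $(\mathcal Y\setminus S)^2$ which are ordered oppositely by the coordinates $i$ and $\pi(i)$. Their measure is bounded away from zero for small $|S|$. □

**Theorem 3.5.** *Let $m\geqq2$ and let $\mathcal Y\subseteq\mathbb R^m$ be a bounded open box. For $0<\varepsilon\leqq1/2$,*
$$D_{\mathcal Y}(\varepsilon)\asymp\varepsilon^{2/3}\big(\log(1/\varepsilon)\big)^{(m-2)/3},$$
*with constants depending only on $m$.*

*Proof.* We may assume that $\mathcal Y=(0,1)^m$ and, since $D_{\mathcal Y}$ is nondecreasing and bounded by one, that $\varepsilon$ is small. The points below and above $y$ fill the volumes $V_-(y)=\prod_jy_j$ and $V_+(y)=\prod_j(1-y_j)$. Put
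$$S_t=\{y\in\mathcal Y\mid V_-(y)<t,\ V_+(y)<t\}.$$

Consider one of the $2^m$ subcubes on which $k$ given coordinates are below $1/2$ and the others are above $1/2$. There $V_-$ is comparable to the product of the $k$ small coordinates, and $V_+$ to the product of the other $1-y_j$. For $k\in\{0,m\}$ and small $t$, the subcube misses $S_t$. For the other $k$ we use
$$\Big|\Big\{x\in(0,1)^k\ \Big|\ \prod_jx_j<t\Big\}\Big|=t\sum_{l=0}^{k-1}\frac{(\log(1/t))^l}{l!}.$$
For small $t$ this yields
$$|S_t|\asymp t^2(\log(1/t))^{m-2}.\tag{3.1}$$
The lower bound follows from Lemma 3.4 with $S=S_t$, where $t$ is a small constant multiple of $\varepsilon^{1/3}(\log(1/\varepsilon))^{-(m-2)/3}$.

For the upper bound let $|E|\leqq\varepsilon$, and fix the permutation from Lemma 3.3. Let $F$ consist of all errors and all near inversions, so that $|F|\lesssim\varepsilon$. We show that for every $i$ and $t\in(0,1)$,
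$$|J_i|\lesssim|S_t|+\varepsilon/t.\tag{3.2}$$
In view of (3.1), the choice $t=\varepsilon^{1/3}(\log(1/\varepsilon))^{-(m-2)/3}$ then completes the proof.

We write points with their $i$-th coordinate first. Given $(a,b)\in J_i$ with $a=(s,x)$, let $p=(\sigma,\xi)$, where $\sigma=(a_i+b_i)/2$ and $\xi$ ranges over $(2/5,3/5)^{m-1}$. Then $\Phi_i(a)\geqq\Phi_i(p)$ or $\Phi_i(p)\geqq\Phi_i(b)$, and the reflection exchanges these alternatives. The pairs with a point in $S_t$ have measure at most $2|S_t|$. It therefore suffices to show that the tuples $(s,x,\sigma,\xi)$ with
$$s<\sigma<(1+s)/2,\qquad a\notin S_t,\qquad\Phi_i(a)\geqq\Phi_i(p)\tag{3.3}$$
have measure $\lesssim\varepsilon/t$. We use auxiliary variables $U\in(1/10,1/5)^{m-1}$ and $U'\in(3/5,4/5)^{m-1}$. Products of vectors are taken entry by entry.

*Case 1: $V_-(a)\geqq t$.* Put $w=s(\sigma-s)/2$ and
$$c=(s+w,\ xU),\qquad c'=(s-w,\ xU').$$
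Then $c<p$, and $a,c,c'$ are positioned as in Lemma 2.2. The points $c,c'$ are near. In the coordinate $i$ this follows from $w\leqq s(1-s)/4$. In the other coordinates it follows from $c'_j/c_j\leqq8$ and $(1-c_j)/(1-c'_j)\leqq5$.

If none of the pairs $(a,c)$, $(a,c')$, $(c,c')$, $(c,p)$ were in $F$, we would obtain $\Phi_i(a)<\Phi_i(c)\leqq\Phi_i(p)$, contrary to (3.3).

*Case 2: $V_+(a)\geqq t$.* Put
$$d=\Big(\frac{s+2\sigma}3,\ e-(e-x)U\Big),\qquad c'=\Big(\frac{2s+\sigma}3,\ U'\Big).$$
Then $a<d$, and $d,p,c'$ are positioned as the three points of Lemma 2.2. The points $p,c'$ are near, because $\sigma/c'_i\leqq3$ and $(1-c'_i)/(1-\sigma)\leqq2$, while their other coordinates lie in $(2/5,4/5)$.

If none of the pairs $(a,d)$, $(d,c')$, $(d,p)$, $(p,c')$ were in $F$, we would obtain $\Phi_i(a)\leqq\Phi_i(d)<\Phi_i(p)$, again contrary to (3.3).

Each of these eight pairs is an injective function of the variables listed below, when the other variables are fixed.

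| Case | Pair | Variables | Modulus of the Jacobian determinant |
|---|---|---|---|
| 1 | $(a,c)$ | $s,\sigma,x,U$ | $V_-(a)/2$ |
| 1 | $(a,c')$ | $s,\sigma,x,U'$ | $V_-(a)/2$ |
| 1 | $(c,c')$ | $s,\sigma,x,U'$ | $V_-(a)\prod_jU_j$ |
| 1 | $(c,p)$ | $s,\sigma,x,\xi$ | $(1-s+\sigma/2)\prod_jU_j$ |
| 2 | $(a,d)$ | $s,\sigma,x,U$ | $\frac23\prod_j(1-x_j)$ |
| 2 | $(d,c')$ | $s,\sigma,x,U'$ | $\frac13\prod_jU_j$ |
| 2 | $(d,p)$ | $s,\sigma,x,\xi$ | $\frac13\prod_jU_j$ |
| 2 | $(p,c')$ | $s,\sigma,\xi,U'$ | $\frac23$ |

In the respective case every determinant is $\gtrsim t$. So each pair lies in $F$ for a set of variables of measure $\lesssim\varepsilon/t$. For a tuple with (3.3), some pair lies in $F$ for every choice of $U,U'$. This proves (3.2). □

**Remark 3.6.** Theorem 3.5 also covers unbounded boxes equipped with a product of probability measures with positive densities. The marginal distribution functions reduce this case to the unit cube.

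## 4 Almost monotone transformations on convex sets

Let $\mathcal Y$ be nonempty, bounded, open and convex. After scaling, each of its coordinate projections is $(0,1)$. We fix a cube $Q_0=o+(-r,r)^m\subseteq\mathcal Y$, the permutation $\pi_{Q_0}$, and a number $\varepsilon>0$ with $|E|\leqq\varepsilon$.

The first estimate is uniform in the size and the shape of the box involved.

**Lemma 4.1.** *For every box $R=\prod_j(-r_j,r_j)$, the set*
$$N_R=\{(y,y')\in I\mid y'-y\in R,\ y+5R\subseteq\mathcal Y\}$$
*satisfies $|N_R|\lesssim\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small and that $\Omega=\{z\mid z+4R\subseteq\mathcal Y\}$ is nonempty. Fubini's theorem gives, for any box $B$,
$$\int_{\mathbb R^m}|E\cap(x+B)^2|\,dx\leqq|B|\varepsilon.\tag{4.1}$$
We first show that $\Omega'=\{z\in\Omega\mid\pi_{z+4R}\ne\pi_{Q_0}\}$ has measure $\lesssim\varepsilon/|R|$.

For $z\in\Omega$ and $\lambda\in[0,1]$ consider the box
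$$B_z(\lambda)=(1-\lambda)(z+4R)+\lambda Q_0\subseteq\mathcal Y.$$
With $\rho=\min_jr_j$, its smallest half-width is $\beta(\lambda)=4(1-\lambda)\rho+\lambda r$. Put $\lambda_0=0$ and $\lambda_{l+1}=\min\{1,\lambda_l+\beta(\lambda_l)/5\}$. This sequence reaches $1$ after finitely many steps.

In one step the center moves by at most $\beta(\lambda_l)/5$ in each coordinate, and the half-widths change by at most $\beta(\lambda_l)/10$. Thus consecutive boxes have comparable volumes, and both cores contain the core of $B_z(\lambda_l)^*$. By Lemma 3.2, every $z\in\Omega'$ has an index $l$ with
$$|E\cap B_z(\lambda_l)^2|\gtrsim|B_z(\lambda_l)|^2.\tag{4.2}$$

For $\lambda_l>1/2$ the box has volume at least $r^m$, so (4.2) is impossible for small $\varepsilon$. For $\lambda_l\leqq1/2$ we have $\beta(\lambda_l)\geqq r(\rho+\lambda_l)$. Hence $\rho+\lambda_l\geqq\rho(1+r/5)^l$ and
$$|B_z(\lambda_l)|\geqq|R|\,\beta(\lambda_l)/\rho\geqq r|R|(1+r/5)^l.$$
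The center of this box is $(1-\lambda_l)z+\lambda_lo$. By (4.1) and Markov's inequality, the $z$ satisfying (4.2) therefore have measure $\lesssim\varepsilon|R|^{-1}(1+r/5)^{-l}$. Summing over $l$ gives the bound for $\Omega'$.

If $(y,y')\in N_R$ and $z\in y+R$, then $z\in\Omega$ and $y,y'\in z+2R$. Using Lemma 3.1 and (4.1) on $\Omega\setminus\Omega'$, we get
$$|R||N_R|\leqq\int_\Omega|I\cap(z+2R)^2|\,dz\lesssim|R|\varepsilon+|R|^2|\Omega'|\lesssim|R|\varepsilon.\qquad\square$$

Two geometric lemmas deal with the boundary. We call $y$ *$\tau$-deep* in an open convex set $K$ if $y+(-\tau,\tau)^m\subseteq K$. The largest such $\tau$ is a concave function of $y$. We write $K^\rho$ for the union of all open Euclidean balls of radius $\rho$ contained in $K$.

**Lemma 4.2.** *Let $K\subseteq(0,1)^m$ be nonempty, open and convex, and let $\rho>0$. The points of $K$ which are not $\rho$-deep have measure $\lesssim\rho$, and $|K|\,|K\setminus K^\rho|\lesssim\rho^2$. The constants depend only on $m$.*

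*Proof.* We use two standard facts [10]. Surface area is monotone under inclusion of convex bodies. By Steiner's formula, the $\rho$-neighborhood of a convex body $L$ has volume at least $|L|+\rho\operatorname{surf}(L)$.

Let $A=\operatorname{surf}(K)\leqq2m$, let $r_K$ be the inradius of $K$, and let $K_\rho$ be the set of points of $K$ at distance at least $\rho$ from the boundary. The coarea formula and monotonicity give $|K\setminus K_\rho|\leqq\rho A$. This proves the first claim and shows $|K|\leqq r_KA$, which settles the second claim for $\rho\geqq r_K$.

For $\rho<r_K$, the set $K_\rho$ contains a translate of $(1-\rho/r_K)K$. Hence
$$|K^\rho|\geqq|K_\rho|+\rho(1-\rho/r_K)^{m-1}A\geqq|K|-(m-1)\rho^2A/r_K.$$
Multiplying the resulting bound for $|K\setminus K^\rho|$ by $|K|\leqq r_KA$ finishes the proof. □

Fix $i\in[m]$. A vector $v$ is *admissible* if $\|v\|_\infty<1/2$ and either $v>0$ or $v$ is a positive multiple of $e_i-e$.

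**Lemma 4.3.** *There are a finite set $\mathcal V$ of admissible vectors and a number $\kappa>0$, smaller than the modulus of every nonzero entry of these vectors, with the following property. Let an open convex set $W$ contain an open Euclidean unit ball whose closure contains $0$. Let the closure of $W$ contain a point $w$ with $\|w\|_\infty\leqq1$ and $w_i\geqq1/4$. Then some $v\in\mathcal V$ is $2\kappa$-deep in $W$.*

*Proof.* Let $z$ be the center of the ball, and let $W(z,w)\subseteq W$ be the interior of the convex hull of the ball and $w$. We claim that $W(z,w)$ contains an admissible vector. This is clear if it contains $0$, which is the case for $\|z\|_2<1$. For $\|z\|_2=1$, the ball contains all small positive multiples of any $v$ with $\langle z,v\rangle>0$. There are three cases.

* If $z$ has a positive entry, such a $v$ can be chosen with $v>0$.
* If $z\leqq0$ and $z\ne-e_i$, we take $v=e_i-e$.
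* If $z=-e_i$, the ball contains a negative multiple of $w$, so that $0\in W(z,w)$.

A vector in $W(z,w)$ remains uniformly deep under small changes of $(z,w)$. Since the pairs $(z,w)$ form a compact set, finitely many vectors and one $\kappa$ suffice. □

**Theorem 4.4.** *Let $m\geqq2$. For every nonempty bounded open convex set $\mathcal Y\subseteq\mathbb R^m$ there is a constant $C$ such that*
$$D_{\mathcal Y}(\varepsilon)\leqq C\varepsilon^{2/(m+2)}\qquad\text{for all }\varepsilon>0.$$
*For the open polytope*
$$\mathcal W=\Big\{y\in(-1,1)^m\ \Big|\ 2\,\Big|\sum_jy_j\Big|<y_1-y_2\Big\}$$
*one has $D_{\mathcal W}(\varepsilon)\asymp\varepsilon^{2/(m+2)}$ for $0<\varepsilon\leqq1/2$.*

*Proof.* For the upper bound we estimate $|J_i|$ for a fixed $i$. By reflection it suffices to consider pairs with $a_i+b_i\leqq1$. We divide them into the classes $h/2<a_i+b_i\leqq h$ with $h=1,1/2,1/4,\dots$.

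*Step 1: Rescaling.* Fix $h$. Let $K\subseteq(0,1)^m$ arise from $\mathcal Y\cap\{y_i<h\}$ by dividing the $i$-th coordinate by $h$. We transport $\Phi$, $E$, $I$ and $J_i$ to $K$, and depth refers to $K$ from now on. With $\eta=\varepsilon/h^2$, the errors in $K^2$ have measure at most $\eta$. Lemma 4.1 shows that for every $\tau>0$,
$$N_\tau=\{(y,y')\in I\mid\|y-y'\|_\infty<\tau,\ y\text{ is }5\tau\text{-deep}\}$$
has measure $\lesssim\eta$. Shrinking $Q_0$ by the factor $h$ towards a point of the closure of $\mathcal Y$ with $y_i=0$ shows that $K$ has an $rh$-deep point $o'$.

Our class has become $H=\{(a,b)\in J_i\cap K^2\mid1/2<a_i+b_i\leqq1\}$. We will prove
$$|H|\lesssim\rho^2+\eta h^{-1}\rho^{-m}\qquad\text{for all }\rho>0.\tag{4.3}$$
Take $\rho=(\eta/h)^{1/(m+2)}$ and scale back. The class then has measure
$$\lesssim h^2(\varepsilon/h^3)^{2/(m+2)}=h^{(2m-2)/(m+2)}\,\varepsilon^{2/(m+2)}.$$
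This is summable over $h$, so the upper bound follows from (4.3).

*Step 2: Deep pairs.* For $0<\tau\leqq1$ let $G_\tau$ be the set of $(a,b)\in J_i$ such that both points are $\tau$-deep and $\sigma=(a_i+b_i)/2\in(1/8,7/8)$. We claim
$$|G_\tau|\lesssim\eta h^{-1}\tau^{-m}.\tag{4.4}$$

Join $o'$ by segments to two points of the closure of $K$ with $i$-th coordinates $0$ and $1$. Let $q(\sigma)$ be the point on these segments with $i$-th coordinate $\sigma$. It is $rh/8$-deep. Put
$$p=\tfrac14(a+b)+\tfrac12q(\sigma),\qquad\gamma=rh/16.$$
Then $p_i=\sigma$, and for $\lambda\in[0,1]$ the point $(1-\lambda)a+\lambda p$ is $(\tau/2+\gamma\lambda)$-deep. The same holds with $b$ in place of $a$.

Consider the step lengths $\Delta_l=\theta\,\frac\tau{10}(1+\gamma/5)^l$, $0\leqq l<L$. Here $L$ is the least number for which their sum at $\theta=1$ is at least one, and $\theta$ is chosen to make the sum equal to one. At $\theta=1$ the last term is at most $(\tau/2+\gamma)/5<1$, so $\theta\in[1/2,1]$. The partial sums $\lambda_l=\sum_{k<l}\Delta_k$ satisfy
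$$\tau/2+\gamma\lambda_l\geqq5\Delta_l,\qquad\text{and}\qquad\sum_l\Delta_l^{-m}\lesssim\gamma^{-1}\tau^{-m}.$$

Use the parameters $\lambda_l$ to subdivide the segments from $a$ to $p$ and from $b$ to $p$. The $i$-th coordinate increases strictly along the resulting chain from $a$ via $p$ to $b$, whereas $\Phi_i(a)\geqq\Phi_i(b)$. Hence, for some $l$, the points with parameters $\lambda_l,\lambda_{l+1}$ on one of the segments form an inversion. This pair belongs to $N_{\Delta_l}$.

The maps $(a,b)\mapsto(a,p)$ and $(a,b)\mapsto(b,p)$ are injective and piecewise affine, with determinants of modulus $\frac12\,4^{1-m}$. The subsequent linear map to the two subdivision points has determinant $\Delta_l^m$. Thus $|G_\tau|\lesssim\sum_l\eta\Delta_l^{-m}$, which gives (4.4).

*Step 3: Pairs close to the boundary.* In (4.3) we may assume $\rho\leqq1/8$. By Lemma 4.2, the pairs with a point outside $K^\rho$ have measure $\lesssim\rho^2$. So do the pairs with $0<b_i-a_i\leqq2\rho$ in which one point is not $\rho$-deep. The pairs of $H$ with two $\rho$-deep points lie in $G_\rho$. It remains to treat $(a,b)\in H$ with $a,b\in K^\rho$ and $b_i-a_i>2\rho$.

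Since $a_i<1/2$, Lemma 4.3 applies to $W=(K-a)/\rho$, with $w=y^+-a$ for a point $y^+$ in the closure of $K$ with $y_i^+=1$. It yields $v\in\mathcal V$ such that $a+\rho v$ is $2\kappa\rho$-deep. Let $U,U'$ range over the box
$$\{u\mid0<u_i<\kappa/10,\ -\kappa/10<u_j<0\ \text{ for all }j\ne i\},$$
and put
$$c=a+\rho(v+U),\qquad c'=a+\rho(v-U').$$
The point $c$ is $\kappa\rho$-deep, $\|c-a\|_\infty<\rho$, and $\|c-c'\|_\infty<\kappa\rho/5$. If $v>0$, then $a<c$. Otherwise $a,c,c'$ are positioned as in Lemma 2.2. In either case $\Phi_i(a)\leqq\Phi_i(c)$, unless
$$(a,c)\in E,\qquad(a,c')\in E\qquad\text{or}\qquad(c,c')\in N_{\kappa\rho/5}.$$
For each of the finitely many $v$, these three pairs depend injectively on $(a,U)$, $(a,U')$ and $(a,U')$, respectively, with determinants of modulus $\rho^m$. The exceptional set therefore has measure $\lesssim\eta\rho^{-m}$.

Since $b_i>1/4$, the reflected construction, with its own auxiliary variables, gives a $\kappa\rho$-deep point $d$ with $\|d-b\|_\infty<\rho$. Outside an exceptional set with the same bound it satisfies $\Phi_i(d)\leqq\Phi_i(b)$.

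Outside both exceptional sets we have $c_i<d_i$, $(c_i+d_i)/2\in(1/8,5/8)$ and
$$\Phi_i(c)\geqq\Phi_i(a)\geqq\Phi_i(b)\geqq\Phi_i(d).$$
Hence $(c,d)\in G_{\kappa\rho}$. For fixed auxiliary variables and fixed vectors from $\mathcal V$, the map $(a,b)\mapsto(c,d)$ is a translation. Now (4.4) gives (4.3).

*Step 4: The lower bound.* Put $g(y)=y_1-y_2$. Comparable points $y,y'\in\mathcal W$ satisfy
$$\|y-y'\|_1=\Big|\sum_j(y_j-y_j')\Big|<\frac{g(y)+g(y')}2\leqq g(y)+\frac{\|y-y'\|_1}2,$$
and thus $\|y-y'\|_1<2g(y)$. Each point of $S=\{y\in\mathcal W\mid g(y)<\delta\}$ is therefore comparable with a set of measure $\lesssim\delta^m$. The linear coordinates $(g(y),\sum_jy_j,y_3,\dots,y_m)$ show that $|S|\asymp\delta^2$ for small $\delta$. Lemma 3.4 provides a map with $\operatorname{err}(\Phi)\lesssim\delta^{m+2}$ and $\operatorname{dev}(\Phi)\gtrsim\delta^2$. This proves the lower bound for small $\varepsilon$, and monotonicity of $D_{\mathcal W}$ gives the rest. □

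**Remark 4.5.** The lower bounds in Theorems 3.5 and 4.4 persist if $\Phi$ is required to be a $\mathcal C^\infty$-diffeomorphism of $\mathcal Y$ onto itself.

Indeed, after a positive homothety the maps from Lemma 3.4 take values in $\mathcal Y$. Approximate such a map in measure by one which takes distinct constant values in $\mathcal Y$ on finitely many disjoint closed cubes that almost fill $\mathcal Y$. One compactly supported diffeomorphism contracts each cube towards its center. Since $m\geqq2$ and $\mathcal Y$ is connected, a second one moves the centers to the prescribed values. So the original map is a limit in measure of diffeomorphisms. Its components have ties only on a null set of pairs, and therefore $\operatorname{err}$ and $\operatorname{dev}$ converge as well.

## 5 Applications

### 5.1 Exact transformations

The following corollary contains the nontrivial implication of [9, Th. 3.8]. For order automorphisms of product sets, compare [1, 5].

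**Corollary 5.1.** *Let $\mathcal Y\subseteq\mathbb R^m$ be nonempty, open and convex, not necessarily bounded. Let $\Phi:\mathcal Y\to\mathbb R^m$ be any map with $a\le b\Leftrightarrow\Phi(a)\le\Phi(b)$ for all $a,b\in\mathcal Y$. Then there are a permutation $\pi$ and strictly increasing functions $\varphi_i$ such that $\Phi_{\pi(i)}(y)=\varphi_i(y_i)$ whenever $y_i$ lies outside a certain countable set. If $\Phi$ is continuous, there are no exceptions.*

*Proof.* On each line parallel to $e$, the map $\Phi$ has at most countably many discontinuities. By monotonicity, continuity along such a line at a point implies continuity at that point. Hence $\Phi$ is continuous almost everywhere and thus measurable.

Apply Theorem 4.4 to an increasing sequence of bounded open convex sets exhausting $\mathcal Y$, and let $\varepsilon\to0$. Since there are finitely many permutations, we obtain one $\pi$ with $|I_\pi|=0$. If $a_i<b_i$, we can choose $a'>a$ and $b'<b$ with $a_i'<b_i'$ and $(a',b')\notin I_\pi$. Then
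$$\Phi_{\pi(i)}(a)\leqq\Phi_{\pi(i)}(a')<\Phi_{\pi(i)}(b')\leqq\Phi_{\pi(i)}(b).$$

The value sets of $\Phi_{\pi(i)}$ on the slices $\{y_i=s\}$ are thus strictly ordered by $s$. At most countably many of them can have more than one element. Let $\varphi_i(s)$ be any element of the set belonging to $s$.

If $\Phi$ is continuous and $a_i=b_i$, let $\delta\searrow0$ in $\Phi_{\pi(i)}(a)<\Phi_{\pi(i)}(b+\delta e_i)$, and then exchange $a$ and $b$. This shows that all value sets are singletons. □

In [9, Rem. 3.10] it is asserted that the component-wise structure already follows for open, pathwise connected sets. This fails for $m\geqq3$. In particular, Theorem 4.4 does not extend to connected sets in these dimensions.

**Example 5.2.** Let $A=(0,1)\times(2,3)$, $A'=(2,3)\times(0,1)$ and
$$\mathcal Y=\big((0,3)^2\times(-1,0)\big)\cup\big((A\cup A')\times(-1,1)\big).$$
This set is open and pathwise connected. Let $\psi\neq\mathrm{id}$ be an increasing smooth diffeomorphism of $(-1,1)$ which fixes $(-1,1/2]$ pointwise. Put $\Phi(y)=(y_1,y_2,\psi(y_3))$ on $A'\times(-1,1)$ and $\Phi(y)=y$ elsewhere. Then $\Phi$ is a diffeomorphism of $\mathcal Y$ onto itself.

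A coordinate comparison can change only for a pair with one point above $A$ and one above $A'$. Such points are incomparable both before and after applying $\Phi$. Hence $\Phi$ is a monotone transformation. However, $\Phi_3$ is not a function of a single coordinate, and $\operatorname{dev}(\Phi)>0$. For $m>3$, take the product with $(0,1)^{m-3}$.

### 5.2 Approximation after ranking

A bound on $\operatorname{dev}(\Phi)$ gives an $L^1$-approximation by an explicit component-wise map, once the components of $\Phi$ are replaced by their ranks.

**Corollary 5.3.** *Let $\mathcal Y$ be nonempty, bounded and open, and let $\Phi:\mathcal Y\to\mathbb R^m$ be measurable. For $y$ uniformly distributed on $\mathcal Y$, let $F_j$ and $G_j$ be the distribution functions of $\Phi_j(y)$ and $y_j$. Then there is a permutation $\pi$ with*
$$\frac1{|\mathcal Y|}\int_{\mathcal Y}\max_{i\in[m]}\big|F_{\pi(i)}(\Phi_{\pi(i)}(y))-G_i(y_i)\big|\,dy\leqq\operatorname{dev}(\Phi).$$
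*In particular, the upper bounds of Theorems 3.5 and 4.4 apply to this integral on boxes and on convex sets, respectively.*

*Proof.* Let $\pi$ attain $\operatorname{dev}(\Phi)$. For fixed $y$ and uniform $b$, the two terms are the probabilities of the events $\Phi_{\pi(i)}(b)\leqq\Phi_{\pi(i)}(y)$ and $b_i\leqq y_i$. These events can differ only if $(y,b)\in I_\pi$. Integration over $y$ gives the claim. □

## 6 Conclusions

On bounded open convex sets, the component-wise structure of efficiency preserving transformations is stable under errors on a small set of pairs, with no regularity beyond measurability. The rate depends on the shape of the domain. On boxes the Hölder exponent is $2/3$ for every $m\geqq2$, and the number of objectives enters only through the logarithmic factor and the constants. Among all bounded open convex sets, the worst exponent is $2/(m+2)$.

We have not determined the rate for each individual convex set. Both lower bounds use points which are comparable with very few others, so it is natural to ask whether the rate is linear on smooth, positively curved domains. The optimal dependence of the constants on $m$ also remains open.
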